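# Injective ReLU Networks by Linear Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative network determines its latent code only if it is injective, and it does so robustly only if its inverse is stable. Puthawala, Kothari, Lassas, Dokmanić and de Hoop proved that injective ReLU networks approximate every continuous map $\mathbb R^n\to\mathbb R^m$ when $m\ge 2n+1$, with an explicit inverse Lipschitz bound. We give a one-page proof of both assertions. We add a small Gaussian linear map to an arbitrary approximating network, and observe that each column of the perturbation need only avoid finitely many affine subspaces of dimension at most $2n$. The resulting bound holds on all of $\mathbb R^n$, is linear in the allowed error, and does not depend on the magnitude of the network.

## 1 Introduction

When a network $N:\mathbb R^n\to\mathbb R^m$ serves as a generator, or as a prior in an inverse problem, one wants to recover $x$ from $N(x)$. Exact recovery calls for injectivity. Recovery from noisy data calls for an inequality $|N(x)-N(y)|\ge C|x-y|$. It is therefore important to know whether these requirements limit what a network can represent.

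The main multilayer theorem of Puthawala et al. [9, Theorem 5] says that they do not when $m\ge 2n+1$, and it estimates $C$. Its proof, the longest in that paper, combines differential topology, geometric measure theory and sphere packing. We show that linear algebra and a union bound are enough.

### 1.1 Our Results

**Piecewise affine maps.** Let $m\ge 2n+1$ and let $F:\mathbb R^n\to\mathbb R^m$ have $J$ affine pieces. We find a matrix $A$ of norm at most $t$ for which $F(x)+Ax$ has an inverse Lipschitz bound of order $tJ^{-2/(m-2n)}$ (Theorem 1).

**Networks.** Universality and stability both follow at once, at every depth (Theorem 2). The constant of [9] follows by arithmetic (Corollary 1). The only outside result we use is the classical universal approximation theorem, which is also the starting point of [9] and says nothing about injectivity.

### 1.2 Why a Linear Perturbation?

Suppose that $F(x)=W_jx+b_j$ and $F(y)=W_ky+b_k$, and put $N(z)=F(z)+Az$. Then

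$$
N(x)-N(y)=(W_j+A)(x-y)+(W_j-W_k)y+(b_j-b_k). \tag{1}
$$

The same matrix is added to every piece, so it cancels from $W_j-W_k$. The right side of (1) is thus a combination of $2n+1$ vectors, and the $i$th column of $A$ occurs in only one of them. The coefficient of that vector is $x_i-y_i$, which is the quantity we want to control. It suffices to move that vector away from the span of the other $2n$, and there is room to do so when $m\ge 2n+1$.

### 1.3 Related Work

The closest work is [9], which lifts a network to its graph and projects it back down, as in Whitney's embedding theorem. The idea of treating differences $N(x)-N(y)$ one pair of pieces at a time appears in its stability proof. Furuya et al. [5] carry the lifting and projection scheme over to neural operators, and invoke the projection lemma of [9] in finite rank. For certain piecewise linear invariant embeddings, Balan and Tsoukanis [1] show that generic linear dimension reduction preserves the bi-Lipschitz property, and Dym et al. [3] bound the distortion. Freeman and Haider [4] sharpen the single-layer estimate of [9], which we do not revisit. We know of no other proof of the multilayer estimate.

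Obtaining injectivity from a generic linear perturbation is a classical idea; see Sauer, Yorke and Casdagli [12], and more recently [2, 6]. Bounding a random matrix from below through the distance of one column to the span of the others is also standard; see Sankar, Spielman and Teng [11] and Rudelson and Vershynin [10]. Our contribution is to join these two ideas through (1). Appendix C compares the proofs.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $B(R)=\{x:|x|\le R\}$. The Frobenius norm $\|A\|_F$ satisfies $|Ax|\le\|A\|_F|x|$. The class $\mathcal{NN}(n,m,L)$ consists of the maps $\mathbb R^n\to\mathbb R^m$ of the form

$$
x\mapsto U_{L+1}\operatorname{ReLU}\bigl(U_L\cdots\operatorname{ReLU}(U_1x+\beta_1)\cdots+\beta_L\bigr),
$$

with hidden layers of any width. Here $\operatorname{ReLU}(z)=\max(z,0)$ coordinatewise.

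## 2 Injectivity of Perturbed Piecewise Affine Maps

### 2.1 Affine Pieces

The shapes of the linear regions play no role in the argument, so we use a definition that ignores them.

**Definition 1 (Pieces).** A map $F:\mathbb R^n\to\mathbb R^m$ *has $J$ pieces* if there are matrices $W_1,\dots,W_J$ and vectors $b_1,\dots,b_J$ such that every $x$ satisfies $F(x)=W_jx+b_j$ for some $j$.

A ReLU network has finitely many pieces, since each activation pattern determines one affine map. In [9], $J$ counts disjoint open sets on which the network is affine and whose closures cover $\mathbb R^n$. By continuity, such a network has $J$ pieces in our sense.

### 2.2 Inverse Lipschitz Constant

For $m\ge 2n+1$, set

$$
c(n,m,J)=\frac{1}{n\sqrt{2m}\,(2nJ^2)^{1/(m-2n)}}.
$$

**Theorem 1 (Linear Perturbation).** *Let $m\ge 2n+1$, let $F:\mathbb R^n\to\mathbb R^m$ have $J$ pieces, and let $t>0$. There is a matrix $A\in\mathbb R^{m\times n}$ with $\|A\|_F\le t$ such that $N(x)=F(x)+Ax$ satisfies*

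$$
|N(x)-N(y)|\ge c(n,m,J)\,t\,|x-y|\qquad\text{for all }x,y\in\mathbb R^n.
$$

The proof is in Appendix A. It draws $A$ from a Gaussian distribution and carries out the idea of Section 1.2 for each column and each pair of pieces.

## 3 Universality and Stability of Injective Networks

A ReLU network can carry its input unchanged to the output layer. Adding $Ax$ therefore costs only $2n$ neurons per hidden layer, and Theorem 1 becomes a statement about networks.

**Theorem 2 (Stable Injective Approximation).** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, with $m\ge 2n+1$. Let $L\ge1$, let $\mathcal C\subset\mathbb R^n$ be compact, and let $\varepsilon_1>0$.*

*(a) Some $N\in\mathcal{NN}(n,m,L)$ is injective on $\mathbb R^n$ and satisfies $|f-N|\le\varepsilon_1$ on $\mathcal C$.*

*(b) Let $N\in\mathcal{NN}(n,m,L)$ be any network with $J$ pieces and $|f-N|\le\varepsilon_1$ on $\mathcal C$. For all $\varepsilon_2,R>0$ with $B(R)\subset\mathcal C$, there is $N'\in\mathcal{NN}(n,m,L)$ such that $|f-N'|\le\varepsilon_1+\varepsilon_2$ on $B(R)$ and*

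$$
|N'(x)-N'(y)|\ge c(n,m,J)\,\frac{\varepsilon_2}{R}\,|x-y|\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}
$$

To compare (2) with [9, Theorem 5], put

$$
\Lambda=\bigl(2n+\sqrt{m+n}\bigr)\Bigl(\max_{B(R)}|N|+R\Bigr).
$$

The constant given there, for small $\varepsilon_2$ and for $x,y\in B(R)$, is

$$
C=C_1^{(n+m)n}\Bigl(\frac{\varepsilon_2}{\Lambda}\Bigr)^{n}J^{-2\ln(1+n/(m-2n))-C_2}, \tag{3}
$$

with unspecified $C_1,C_2>0$.

**Corollary 1 (The Original Constant).** *If $\varepsilon_2\le\Lambda$, the constant in (2) is at least (3) with $C_1=1/2$ and $C_2=2$. More generally, if $\varepsilon_2\le\kappa\Lambda$ for some $\kappa\ge1$, this holds with $C_1=1/(2\kappa)$ and $C_2=2$.*

Both results are proved in Appendix B. Appendix C.1 matches them to the exact quantifiers of [9], including one degenerate case that the original statement must exclude.

*Remark 1 (Dependence on the Parameters).* The factor $\varepsilon_2/R$ is the best that a perturbation of size $\varepsilon_2$ can guarantee. A map within $\varepsilon_2$ of the zero network on $B(R)$ sends $\pm Re_1$ to points at most $2\varepsilon_2$ apart. We do not claim that the dependence on $J$ is optimal.

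*Remark 2 (Leaky ReLU).* Theorem 2 also holds for $\phi(z)=\max(z,\alpha z)$ with $0<\alpha<1$. The identity $\phi(z)-\phi(-z)=(1+\alpha)z$ passes any signal through a layer. It can be used in Appendix B both to add $Ax$ and to increase the depth.

## 4 Conclusion

Any ReLU network with $m\ge 2n+1$ becomes globally injective, with a Lipschitz inverse, after the addition of one small random linear skip connection. This proves the universality and stability assertions of [9] together, and it improves the dependence on the allowed error from $\varepsilon_2^n$ to $\varepsilon_2$.

## Appendix A Proof of Theorem 1

Put

$$
d=m-2n\ge1,\qquad s=\frac{t}{\sqrt{2mn}},\qquad \rho=(2nJ^2)^{-1/d},
$$

and let $A$ have independent normal entries of mean $0$ and variance $s^2$. For $1\le i\le n$ and $1\le j,k\le J$, let $V_{ijk}\subset\mathbb R^m$ be the span of the $2n$ vectors

$$
(W_j+A)e_l\quad(l\ne i),\qquad (W_j-W_k)e_l\quad(1\le l\le n),\qquad b_j-b_k,
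$$

and let $D_{ijk}$ be the distance from $(W_j+A)e_i$ to $V_{ijk}$.

**Choice of $A$.** Fix $i,j,k$ and condition on all columns of $A$ except the $i$th. This determines $V_{ijk}$. Since $\dim V_{ijk}\le 2n$, we may choose orthonormal vectors $u_1,\dots,u_d$ perpendicular to it. The $d$ numbers $\langle u_r,(W_j+A)e_i\rangle$ are then independent normal variables of variance $s^2$. Whatever their means, their densities are at most $1/(s\sqrt{2\pi})$. If $D_{ijk}\le s\rho$, all of them lie in $[-s\rho,s\rho]$. Averaging over the other columns gives

$$
\mathbb P(D_{ijk}\le s\rho)\le\Bigl(\frac{2\rho}{\sqrt{2\pi}}\Bigr)^d<\rho^d=\frac1{2nJ^2}.
$$

The union of these $nJ^2$ events has probability less than $1/2$. Also $\mathbb E\|A\|_F^2=t^2/2$, so $\mathbb P(\|A\|_F>t)\le1/2$ by Markov's inequality. We can therefore fix $A$ with $\|A\|_F\le t$ and $D_{ijk}>s\rho$ for all $i,j,k$.

**The lower bound.** Given $x,y\in\mathbb R^n$, choose $j,k$ with $F(x)=W_jx+b_j$ and $F(y)=W_ky+b_k$. Choose $i$ with $|x_i-y_i|\ge|x-y|/\sqrt n$. By (1),

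$$
N(x)-N(y)\in(x_i-y_i)(W_j+A)e_i+V_{ijk}.
$$

Hence

$$
|N(x)-N(y)|\ge|x_i-y_i|\,D_{ijk}\ge\frac{s\rho}{\sqrt n}\,|x-y|=c(n,m,J)\,t\,|x-y|.\qquad\square
$$

## Appendix B Proofs from Section 3

### B.1 Proof of Theorem 2

We use the classical approximation theorem in the following form ([7]; [8, Theorem 3.1]). *If $\phi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then the functions $x\mapsto\phi(\langle w,x\rangle+\beta)$, with $w\in\mathbb R^n$ and $\beta\in\mathbb R$, span a uniformly dense subspace of the continuous real functions on any compact subset of $\mathbb R^n$.*

First, $\mathcal{NN}(n,m,L)$ is closed under adding linear maps. Append the $2n$ neurons $\operatorname{ReLU}(x)$ and $\operatorname{ReLU}(-x)$ to the first hidden layer. Their values are nonnegative, so identity weights copy them through the remaining layers. At the output, add $A\operatorname{ReLU}(x)-A\operatorname{ReLU}(-x)=Ax$.

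(a) Applying the classical theorem to each coordinate of $f$ gives $F\in\mathcal{NN}(n,m,1)$ with $|f-F|\le\varepsilon_1/2$ on $\mathcal C$. Inserting $L-1$ layers with identity weights after the hidden layer shows that $F\in\mathcal{NN}(n,m,L)$. Choose $r>0$ with $\mathcal C\subset B(r)$, and apply Theorem 1 to $F$ with $t=\varepsilon_1/(2r)$. The network $N(x)=F(x)+Ax$ is injective, and $|f-N|\le\varepsilon_1/2+tr=\varepsilon_1$ on $\mathcal C$.

(b) Apply Theorem 1 to $N$ with $t=\varepsilon_2/R$. The network $N'(x)=N(x)+Ax$ satisfies (2), and $|N'-N|\le tR=\varepsilon_2$ on $B(R)$. $\square$

### B.2 Proof of Corollary 1

Since $\varepsilon_2\le\kappa\Lambda$ and $\Lambda\ge 2nR$,

$$
\Bigl(\frac{\varepsilon_2}{\Lambda}\Bigr)^n\le\kappa^{n-1}\frac{\varepsilon_2}{2nR}. \tag{4}
$$

Since $2^n\ge n$ and $2^m\ge\sqrt{2m}$, we have $(2\kappa)^{(n+m)n}\ge\kappa^{n-1}n\sqrt{2m}$. With $C_2=2$, the power of $J$ in (3) is at most $J^{-2}$. Together these give

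$$
C\le\frac{1}{n\sqrt{2m}\cdot 2nJ^2}\cdot\frac{\varepsilon_2}{R}\le c(n,m,J)\,\frac{\varepsilon_2}{R}.\qquad\square
$$

## Appendix C Detailed Comparison to Prior Work

### C.1 The Statement of Puthawala et al.

Theorem 5 of [9] first provides $N$ and then chooses $C_1$ and $C_2$. It asserts (3) for all $\varepsilon_2$ below a threshold depending on $n,m$, and for all $R$ with $B(R)\subset\mathcal C$. Its proof takes $\varepsilon_2\approx\delta\Lambda$ for a small angle $\delta$, which is the case $\kappa=1$ of Corollary 1. The literal statement also lets $R$ tend to zero with $\varepsilon_2$ fixed. There are three cases.

1. **$N(0)\ne0$.** Then $\Lambda\ge|N(0)|$ for every $R$. Corollary 1 with $\kappa=\max(1,1/|N(0)|)$ gives (3) for all $\varepsilon_2\le1$ and all admissible $R$.

2. **$n=1$.** Then (4) holds with $\kappa=1$ and no restriction on $\varepsilon_2$. So (3) always holds with $C_1=1/2$ and $C_2=2$.

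3. **$N(0)=0$ and $n\ge2$.** If $\mathcal C$ contains no ball about the origin, there is nothing to prove. Otherwise no choice of constants works for all $R$. Indeed, $\Lambda=O(R)$ as $R\to0$, so (3) grows like $R^{-n}$. But any admissible $N'$ is bounded on $B(R)$ by $M=\max_{\mathcal C}|f|+\varepsilon_1+\varepsilon_2$, and comparing the points $\pm Re_1$ forces $C\le M/R$. A restriction such as $\varepsilon_2\le\kappa\Lambda$ is therefore necessary here.

The third case can always be avoided when choosing $N$. Apply Theorem 2(a) with error $\varepsilon_1/2$ and, if $N(0)=0$, add a constant vector of length $\varepsilon_1/2$. This takes one neuron of constant value $1$ in the last hidden layer and preserves injectivity. We thus obtain a network satisfying every assertion of [9, Theorem 5]. We also obtain the stability assertion for every network for which it is true.

### C.2 The Proof of Puthawala et al.

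The two halves of the theorem have separate proofs in [9].

- **Universality** uses the graph of the network in $\mathbb R^{n+m}$, the Hausdorff dimension of its secant directions, genericity in a Grassmannian, and Kato's rotation between nearby subspaces.
- **Stability** uses packing and volume comparison on spheres to select $n$ successive projections, followed by a change of coordinates whose error must be controlled.

Appendix A replaces all of these steps. It also avoids the loss incurred at each of the $n$ projections. Those losses multiply to give the power $\varepsilon_2^n$ and the factor $J^{-\gamma}$, where

$$
\gamma=\frac2d+\frac2{d+1}+\dots+\frac2{d+n-1},\qquad d=m-2n.
$$

Only the first term of this sum appears in (2). Finally, tilting a projection moves the output by an amount that grows with its size, which is why $\max_{B(R)}|N|$ enters (3). The displacement $Ax$ has no such dependence.

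### C.3 Other General Position Arguments

Theorem 2(a) alone can also be reached by adapting the perturbation argument of [12], or by applying generic dimension reduction in the style of [1] to the graph of the network. Neither argument supplies the explicit constant. For (a) alone, our proof reduces to (1) and the fact that a Gaussian vector almost surely misses a given proper affine subspace, so that every $D_{ijk}$ is positive. The constant comes from measuring the same distances.
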